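# How Many False Edges Can Inaccurate Labels Create? A Sharp Information Bound for Joint Skeleton Estimation

Claude

*Autonomous unpublished manuscript*

**Summary:** The skeletons of directed acyclic graphs (DAGs) in a heterogeneous population can be estimated by running the PC algorithm with class labels as weights. The labels contain errors, and they are often computed from the data used in the tests. We ask how many false edges such labels can create. Suppose their total Kullback–Leibler divergence from the true posterior probabilities is at most $B$, there are $p$ variables, and the tests have level $\alpha$. In high dimensions, when $B$ exceeds $p^2\alpha$ by a power of $p$, the number of false edges is at most
$$\{1+o(1)\}\,\frac{B}{\log\{B/(p^2\alpha)\}},$$
and the leading constant cannot be improved. The bound comes from a finite-sample inequality that holds simultaneously for all hard and soft labelings. It requires no separation, faithfulness or eigenvalue condition. It omits false edges at nodes that have lost a true parent, and we show that these are of smaller order under standard conditions. We also exhibit a mixture in which the Bayes classifier produces order $n/\log p$ false edges from $n$ samples, while the probabilities that it rounds produce none.

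**Keywords:** DAG; Double dipping; PAC-Bayes inequality; PC algorithm; Probabilistic labels

## 1. Introduction

Tumor subtypes are usually inferred from gene expression, and the same measurements are then used to build a network for each subtype. An edge in such a network may reflect biology. It may also reflect misclassified patients, or the selection that occurs when patients are grouped by the variables under study. An investigator would like to know how many edges the last two sources can account for.

For a homogeneous Gaussian population, the PC algorithm and its variants estimate the DAG skeleton consistently in high dimensions (Kalisch and Bühlmann, 2007; Colombo and Maathuis, 2014; Ha et al., 2016). Control of false positives in one population has been studied by Strobl et al. (2019) and Jahn et al. (2026). For heterogeneous samples, Liu, Sun and Liu (2019) introduced MPenPC. Its second stage runs the PC-stable algorithm on covariance matrices weighted by soft labels, with the sum of the weights as the sample size. Soft labels outperformed hard labels in their experiments.

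Existing guarantees for graphs estimated after labeling depend on how the labels were obtained. Hao et al. (2018) analyze a particular EM-type algorithm started near the truth. Aggarwal and Bhattacharjee (2026) justify within-class edge tests when all labels are recovered exactly. Selective tests allow imperfect clusters, but they compare cluster means and condition on the output of a specified algorithm (Gao et al., 2024; Chen and Gao, 2026). To our knowledge, no earlier work bounds the error of a skeleton under arbitrary data-dependent labels.

In this paper, we determine the rate at which labeling error can be converted into false edges. Three observations lead to the result. First, a set of false edges survives the PC algorithm only if a chain of nested tests all reject. Second, the evidence in that chain is captured by a statistic that is convex in the labels. Third, averaging over the posterior distribution of the true classes controls such a statistic for all labels at once.

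Several tools are borrowed. The averaging step is the PAC-Bayes change of measure (McAllester, 1999; Catoni, 2007). The divergence it produces is the gap in the variational form of EM (Neal and Hinton, 1998). Russo and Zou (2016) bound selection bias by information, and Berk et al. (2013) handle unknown selection rules by simultaneity. The idea that each large correlation consumes entropy appears in the proof of Chang's inequality by Impagliazzo et al. (2014). Independence of nested Gaussian regression tests is classical (Anderson, 2003). Our contributions are the bound for skeletons under arbitrary Gaussian dependence, its extension to fractional weights, and the constructions that attain it.

Section 2 describes the estimator and the errors that we count. Section 3 states the main results, Section 4 gives three examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials below.

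## 2. Methodology

### 2.1 Review of Skeleton Estimation with Soft Labels

Let $(x_i,G_i)$, $i=1,\dots,n$, be independent copies of $(X,G)$, with $n,p\ge2$. Here $\Pr(G=k)=\pi_k>0$ for $k=1,\dots,K$. Given $G=k$, the vector $X\in\mathbb R^p$ follows the structural equations
$$X_j=\nu_j^{(k)}+\sum_{l\in \mathrm{pa}_j^{(k)}}b_{jl}^{(k)}X_l+\sigma_j^{(k)}Z_j,\qquad j=1,\dots,p,\tag{1}$$
of a DAG $\mathcal D^{(k)}$, with $\sigma_j^{(k)}>0$ and independent standard normal $Z_j$. Write $\mu^{(k)}$ and $\Sigma^{(k)}$ for the class mean and covariance, and $d$ for the largest number of parents of a node. We fix a topological ordering $\prec_k$ of each DAG. The DAGs need not share edges or an ordering.

A *labeling* is an $n\times K$ matrix $w$ whose rows are probability vectors. It is *hard* if all entries are 0 or 1, in which case we identify it with some $g\in\{1,\dots,K\}^n$. Put
$$n^{(k)}=\sum_i w_{ik},\qquad \bar x^{(k)}=\frac{\sum_iw_{ik}x_i}{n^{(k)}},\qquad \hat\Sigma^{(k)}=\frac{\sum_iw_{ik}(x_i-\bar x^{(k)})(x_i-\bar x^{(k)})^T}{n^{(k)}}.$$
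Let $\hat\rho_{jl|S}$ be a partial correlation computed from $\hat\Sigma^{(k)}$. Unless stated otherwise, the test of $j$ and $l$ given $S$ rejects when the relevant submatrix is nonsingular and
$$-\tfrac12\, n^{(k)}\log(1-\hat\rho_{jl|S}^{\,2})\ge L.\tag{2}$$
Its nominal level is $\alpha=\Pr(\chi_1^2\ge2L)$, so $\log(1/\alpha)\sim L$ as $L\to\infty$.

Theorem 2 and Corollary 1 use only that rejection implies (2). They therefore cover Fisher's test with critical value $z$. Indeed, $\log\cosh x\ge x^2/2-x^4/12$, so that test implies (2) with $L=z^2/2-z^4/(12n_0)$ whenever $n^{(k)}\ge n_0$.

The PC-stable algorithm starts from an initial graph for each class, which may depend on the data. It deletes an edge when a test given some subset of the current neighbors fails to reject. Its output has the following property.

**(P)** If $j-l$ is retained, the test of $j$ and $l$ rejects given every subset of the other final neighbors of $j$.

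### 2.2 Labeling Error and False Edges

Let $\eta_{ik}=\Pr(G_i=k\mid x_i)$. We measure the error of a labeling by
$$\mathrm{KL}(w)=\sum_{i=1}^n\sum_{k=1}^Kw_{ik}\log\frac{w_{ik}}{\eta_{ik}}.$$
For a hard labeling this equals $-\sum_i\log\eta_{ig_i}$.

Consider an estimated edge $l-j$ of class $k$ that is absent from the true skeleton, with $l\prec_kj$. We call it *primary* if all edges from $\mathrm{pa}_j^{(k)}$ to $j$ are retained, and *secondary* otherwise. Let $V$ be the number of primary false edges, summed over classes.

If no true edge is missed, $V$ counts every false edge. Secondary edges can occur even with perfect labels, because the algorithm may never try the correct separating set (Strobl et al., 2019). We bound them separately in Theorem 4.

## 3. Theoretical Properties

In Theorems 1 and 2, one event of high probability serves for all labelings and all initial graphs. The labels may therefore come from any clustering method, any classifier, or an analyst who has already inspected the networks.

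**THEOREM 1 (Hard Labels):** *Suppose the algorithm uses the exact partial correlation $t$-test of level $\alpha$, which does not reject when it has no degrees of freedom. With probability at least $1-\delta$, for all hard labelings $g$ and all initial graphs, either $V=0$ or*
$$V\log\frac{V}{eKp^2\alpha}\le \mathrm{KL}(g)+\log\frac1\delta .$$

With fractional weights the tests lose their exact null distributions, but nearly the same inequality holds. For a nonempty set $F$ of primary false edges, let $F_{kj}$ consist of the nodes $l\prec_kj$ joined to $j$ by a class-$k$ edge of $F$. Define
$$\gamma(F)=\max_{(k,j):\,F_{kj}\neq\emptyset}\frac{|F_{kj}|+d+1}{n^{(k)}},\qquad C_L=e^3L^{(d+2)/2}\lceil L\log n\rceil .$$

**THEOREM 2 (Soft Labels):** *Let $L\ge2$. With probability at least $1-\delta$, for all labelings $w$, all initial graphs and every nonempty set $F$ of primary false edges,*
$$|F|\log\frac{|F|}{C_LKp^2e^{-\{1-\gamma(F)\}L}}\le \mathrm{KL}(w)+\log\frac1\delta .\tag{3}$$

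Neither theorem involves the edge weights, the error variances or the distances between classes. Theorem 2 also supports the choice of $\sum_iw_{ik}$ as the sample size. With that choice, fractional labels obey essentially the same bound as hard labels, although there is a continuum of them to choose from.

To read off the exchange rate, consider the following regime.

**(R)** $K$ and $d$ are fixed, $n\to\infty$, $p\ge n$, and $L/\log p\to a<\infty$. The budget $B$ satisfies $1\le B=O(n)$ and $\log B/\log p\to b$, where $a+b>2$.

Put $\ell=(a+b-2)\log p$, so that $\ell\sim\log\{B/(p^2\alpha)\}$.

**COROLLARY 1:** *Assume (R), and fix $c,\epsilon>0$. With probability tending to one, every labeling with $\mathrm{KL}(w)\le B$ and $\min_kn^{(k)}\ge cn$ gives $V\le(1+\epsilon)B/\ell$, whatever the initial graphs.*

Each primary false edge thus costs about $\ell$ units of divergence or more. In particular, if $a>2$, labels with $\mathrm{KL}(w)\le(a-2-\epsilon)\log p$ create none. The next theorem shows that this price is exact.

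**THEOREM 3 (Sharpness):** *Assume (R) with $b<1$, $B/\log p\to\infty$ and $B=o(n)$. Let $K=2$, and let $X_1$ follow a fixed Gaussian mixture whose posterior $\eta=\Pr(G=1\mid X_1)$ satisfies*
$$E\eta^2/E\eta=(2-b)/a.\tag{4}$$
*Let $X_2,\dots,X_p$ be independent standard normal variables, independent of $(X_1,G)$. Fix $\epsilon>0$. With probability tending to one, there is a labeling with $\mathrm{KL}(w)\le B$ and $n^{(k)}\sim n\pi_k$ for which PC-stable, started from complete graphs, gives $V\ge(1-\epsilon)B/\ell$.*

A mixture satisfying (4) always exists. Take $\pi_1<(2-b)/a$ and components $N(\pm\Delta,1)$. As $\Delta$ goes from 0 to infinity, $E\eta^2/E\eta$ moves continuously from $\pi_1$ to 1. The labeling in the proof is an explicit perturbation of the posterior that changes every weight by $o(1)$.

To control the remaining errors, we use the following conditions with fixed constants $M$ and $q$.

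- **(C1)** The eigenvalues of each $\Sigma^{(k)}$ lie in $[1/M,M]$.
- **(C2)** For each true edge $j-l$ of each class, the partial correlation of $X_j$ and $X_l$ given any set of at most $q$ other variables is at least $\kappa\in(0,1)$ in absolute value.

**THEOREM 4 (Missed and Secondary Edges):** *There is a constant $C=C(K,M,q)$ with the following property. Assume (C1), (C2) and $n\kappa^2\ge C(L+\log p)$. With probability at least $1-\delta$,*
$$\#\{\text{missed edges}\}+\#\{\text{secondary false edges}\}\le C\,\frac{\mathrm{KL}(w)+\log(1/\delta)}{n\kappa^2}$$
*for all labelings with $\min_kn^{(k)}\ge n/M$ and all initial graphs of maximum degree at most $q$ that contain the true skeletons.*

The requirement on the initial graphs is what the first stage of MPenPC is designed to supply. Under these conditions and (R), if $n\kappa^2/\log p\to\infty$, the total number of false and missed edges is at most $\{1+o(1)\}B/\ell$.

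Alternatively, keep $p\ge n$ and $n\kappa^2/\log p\to\infty$, but take $L$ to be a small multiple of $n\kappa^2$. Theorem 4 and Theorem 2 with $|F|=1$ then give exact recovery whenever $\mathrm{KL}(w)/n$ is below a small multiple of $\kappa^2$. The misclassification rate need not tend to zero.

## 4. Examples

### 4.1 Hard versus Soft Labels

The labels in Theorem 3 are adversarial. The next result shows that the most accurate classifier can itself attain the order of the bound.

**THEOREM 5 (Rounding the Posterior):** *Fix $\Delta>0$. Let $p\ge n\to\infty$, $\log p=o(n)$ and $L/\log p\to a>2$. Let two equally likely classes have distributions $N(\pm\Delta v,I)$, where the unit vector $v$ has exactly $m=\lfloor c\sqrt{n/L}\rfloor$ nonzero entries, all equal. Start PC-stable from complete graphs. If $c=c(\Delta)>0$ is small enough, then with probability tending to one:*

*(i) the soft labels $w=\eta$ recover both empty skeletons;*

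*(ii) the Bayes hard labels give, in each class, the complete graph on the support of $v$.*

In (ii), $V=m(m-1)\asymp n/\log p$. Bayes labels have $\mathrm{KL}\le n\log2$, so this is the largest order that Corollary 1 permits. It occurs however small the fixed error rate $\Phi(-\Delta)$ is. This proves one form of the advantage of soft labels observed by Liu et al. (2019).

### 4.2 Clustering a Homogeneous Population

Suppose the data come from a single DAG, but are clustered into $K$ groups. We may regard the population as $K$ identical classes of equal probability. Then $\mathrm{KL}(g)=n\log K$ for every hard labeling, and Theorem 1 contains no unknown quantity.

For $n=400$, $p=1500$, $K=4$ and $\alpha=10^{-8}$, it gives $V\le93$ with probability at least 0.95. This is a total over about 4.5 million candidate edges. It holds for every Gaussian DAG, simultaneously over all clusterings.

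### 4.3 Marginal Co-expression Networks

No such bound holds for networks of marginal correlations. In a homogeneous population, let $X_1$ and $X_2$ be independent standard normal variables. Let half of the other genes be copies of $X_1$ and the rest copies of $X_2$, up to sufficiently small independent noise.

Label the samples by the sign of $X_1X_2$, so that $\mathrm{KL}=n\log2$. The within-class correlation of $X_1$ and $X_2$ is $\pm2/\pi$. If $L=o(n)$, about $p^2/4$ independent pairs become significant in each class. One induced association is counted many times here, and property (P) is what prevents this for primary edges of a skeleton.

## 5. Conclusion

The divergence of the labels from the posterior limits the number of false edges that misclassification and double dipping can create together. The resulting exchange rate is exact for the budgets covered by Theorem 3.

The result has limitations. The divergence is generally unobserved outside the setting of Section 4.2. The bound describes the worst labeling within a budget, and a particular labeling can do much better: the true class indicators have divergence of order $n$ when the classes overlap. Our proofs use Gaussian components, and Theorem 4 assumes successful screening in the first stage. We have not determined the best constant when only hard labels are allowed.

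## Supplementary Materials

### S1. Preliminaries

Let $P_g$ and $E_g$ refer to the conditional law of the data given $(G_1,\dots,G_n)=g$. Write $w(g)=\prod_iw_{ig_i}$ and $\eta(g)=\prod_i\eta_{ig_i}$.

**LEMMA 1:** *Let $\mathcal A$ be a finite family of functions $A(g)\in[-\infty,\infty)$ of the data and a hard labeling. Suppose $\sum_{A\in\mathcal A}E_ge^{A(g)}\le1$ for every $g$. With probability at least $1-\delta$, for all $A\in\mathcal A$ and all $w$,*
$$\sum_gw(g)A(g)\le\mathrm{KL}(w)+\log(1/\delta).$$

*Proof.* Put $Z=\sum_A\sum_g\eta(g)e^{A(g)}$. Since $\eta(g)$ is the posterior probability of $g$, we have $EZ\le1$. Hence $Z\le1/\delta$ with probability at least $1-\delta$. For every $A$ and $w$, Jensen's inequality gives
$$\log Z\ge\log\sum_{g:\,w(g)>0}w(g)\frac{\eta(g)e^{A(g)}}{w(g)}\ge\sum_gw(g)A(g)-\mathrm{KL}(w).\qquad\square$$

A *pattern* $F$ consists of a topological ordering of each DAG and, for each $(k,j)$, a set $F_{kj}$ of nonparents that precede $j$. Its size is $|F|=\sum_{k,j}|F_{kj}|$.

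List $F_{kj}$ in order as $l_1,\dots,l_t$. The *chain tests* at $(k,j)$ are the class-$k$ tests of $j$ and $l_c$ given $\mathrm{pa}_j^{(k)}\cup\{l_1,\dots,l_{c-1}\}$, for $c=1,\dots,t$. A pattern *passes* under a labeling if all its chain tests reject. By (P), every set of primary false edges is a passing pattern for the orderings $\prec_k$.

A *catalogue* is a nonrandom family of nonempty patterns with at most $\binom{Kp(p-1)/2}{s}$ members of each size $s$. The nonempty patterns for the fixed orderings $\prec_k$ form a catalogue. For any catalogue, the inequality $\binom Ns\le(eN/s)^s$ gives
$$\sum_F\Pi_F\le\sum_{s\ge1}2^{-s}=1,\qquad\text{where }\ \Pi_F=\Big(\frac{|F|}{eKp^2}\Big)^{|F|}.\tag{5}$$
We prove Theorems 1 and 2 for all passing patterns in an arbitrary fixed catalogue. A second catalogue will be needed in S4.

### S2. Proof of Theorem 1

Fix $g$ and $F$. We claim that $P_g(F\text{ passes under }g)\le\alpha^{|F|}$. We may assume that all chain tests have positive degrees of freedom.

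Within class $k$, condition on all variables preceding $j$. The residual vector of $X_j$ after regression on an intercept and its parents is spherical Gaussian in a space of dimension $\nu=n^{(k)}-|\mathrm{pa}_j^{(k)}|-1$. Project the columns $l_1,\dots,l_t$ onto this space, orthonormalize them in order, and complete them to a basis.

If $z_1,\dots,z_\nu$ are the coordinates of the residual, the squared partial correlation in the $c$th chain test is $z_c^2/(z_c^2+\dots+z_\nu^2)$. These ratios are independent $\mathrm{Beta}\{1/2,(\nu-c)/2\}$ variables. The conditional probability that all $t$ tests reject is therefore $\alpha^t$. Integrating the nodes in reverse topological order, and using independence between classes, proves the claim.

Apply Lemma 1 with $e^{A_F(g)}=\Pi_F\,\alpha^{-|F|}\,\mathbb 1\{F\text{ passes under }g\}$. Its hypothesis follows from (5). Taking $w$ to be a hard labeling and $F$ its set of primary false edges proves the theorem. $\square$

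### S3. Proofs of Theorem 2 and Corollary 1

Fix a pattern $F$ and a pair $(k,j)$ with $t=|F_{kj}|\ge1$. Put $r=t+d+1$ and $\lambda=1-1/L$. For every sample $i$, whatever its true class, define
$$\varepsilon_i=\Big(x_{ij}-\nu_j^{(k)}-\sum_{l\in\mathrm{pa}_j^{(k)}}b_{jl}^{(k)}x_{il}\Big)\Big/\sigma_j^{(k)}.$$
Let $z_i$ contain an intercept and the entries of $x_i$ indexed by $\mathrm{pa}_j^{(k)}\cup F_{kj}$. For $\omega\in[0,1]^n$ and $u\ge1$, set
$$R(\omega)=\min_\theta\sum_i\omega_i(\varepsilon_i-\theta^Tz_i)^2,\qquad \Lambda_u(\omega)=\frac12\Big\{\sum_i\omega_i(\log u+\varepsilon_i^2)-uR(\omega)\Big\}.$$
Write $w^{(k)}$ for the $k$th column of $w$, and $g^{(k)}$ for the indicator vector of class $k$ under $g$.

*Step 1: convexity.* The function $R$ is a minimum of linear functions, so $\Lambda_u$ is convex. Since $\sum_gw(g)g^{(k)}=w^{(k)}$,
$$\sum_gw(g)\Lambda_u(g^{(k)})\ge\Lambda_u(w^{(k)}).\tag{6}$$

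*Step 2: exponential moments.* Under $P_g$, condition on the variables preceding $j$ in class $k$. Let $m'$ be the size of that class and $r'\le r$ the rank of its design matrix. Its $\varepsilon_i$ are independent standard normal variables. Hence $R(g^{(k)})$ and $\sum_ig_i^{(k)}\varepsilon_i^2-R(g^{(k)})$ are independent, with laws $\chi^2_{m'-r'}$ and $\chi^2_{r'}$.

The conditional expectation of $\exp\{\lambda\Lambda_u(g^{(k)})\}$ is therefore
$$u^{\lambda m'/2}(1-\lambda)^{-r'/2}(1-\lambda+\lambda u)^{-(m'-r')/2}\le(Lu)^{r/2},\tag{7}$$
because $u^\lambda\le1-\lambda+\lambda u\le u$. This holds for every $m'\ge0$.

*Step 3: passing makes $\Lambda_u$ large.* Let $J=\lceil L\log n\rceil$, and consider the nonrandom grid
$$u_h=\exp(2tLe^{-h/L}),\qquad h=1,\dots,J.$$
Suppose $F$ passes under $w$, and put $m=n^{(k)}$. If $\gamma(F)\ge1$, the left side of (3) is negative and there is nothing to prove. We may thus assume $\gamma(F)<1$, so that $1<m\le n$.

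Let $R_0$ be the weighted residual sum of squares without the regressors in $F_{kj}$. Adding a regressor multiplies the residual sum of squares by one minus the squared partial correlation of the corresponding chain test. By (2),
$$\sum_iw_{ik}\varepsilon_i^2\ge R_0\ge e^{2tL/m}R(w^{(k)}).$$
Take $h=\lceil L\log m\rceil$. Then $m\le e^{h/L}\le me^{1/L}$, and so
$$\log u_h\le\frac{2tL}m,\qquad \Lambda_{u_h}(w^{(k)})\ge\frac m2\log u_h\ge t(L-1).\tag{8}$$

*Step 4: combining the nodes.* For each $F$ in the catalogue, and each choice of one grid value $u$ at every $(k,j)$ with $F_{kj}\neq\emptyset$, define
$$A(g)=\log\Pi_F+\sum_{(k,j):\,F_{kj}\ne\emptyset}\Big\{\lambda\Lambda_u(g^{(k)})-\frac r2\log(Lu)-\log J\Big\}.$$
Here $\Lambda$, $u$ and $r$ depend on $(k,j)$. Apply (7) in reverse topological order within each class, sum over the grid choices, and use (5). This shows that the family satisfies the hypothesis of Lemma 1.

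For a pattern that passes under $w$, choose the grid values of Step 3. We have $\lambda(L-1)\ge L-2$, $r\le t(d+2)$ and $r/m\le\gamma(F)$. Thus (6) and (8) give
$$\sum_gw(g)A(g)\ge\log\Pi_F+|F|\Big[\{1-\gamma(F)\}L-2-\frac{d+2}2\log L-\log J\Big].$$
The right side equals the left side of (3). Lemma 1 completes the proof of Theorem 2. $\square$

For Corollary 1, let $s_0$ be the smallest integer exceeding $(1+\epsilon)B/\ell$. Then $s_0=o(n)$ and $\log s_0=\{b+o(1)\}\log p$. Take $\log(1/\delta)=\sqrt{\log p}$.

Suppose a pattern of size $s_0$ passes under one of the labelings considered. Then $\gamma(F)\le(s_0+d+1)/(cn)=o(1)$, and $\log C_L=o(\log p)$. Inequality (3) becomes $\{1+o(1)\}s_0\ell\le B$, which is false for large $n$. Hence no pattern of size $s_0$ in the catalogue passes, and $V<s_0$. $\square$

### S4. Proof of Theorem 3

Both DAGs are empty, so every estimated edge is a primary false edge. Write
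$$\eta_i=\eta_{i1},\qquad \beta=\frac{2-b}{a},\qquad h_i=\eta_i(1-\eta_i),\qquad \bar h=Eh_i=\pi_1(1-\beta).$$
Note that $\ell\sim(1-\beta)L$ and $\log p=o(n)$.

Fix $\epsilon_0>0$ so small that $c_0=(1-\epsilon_0)^2(2-b)>1$ and $\zeta=1-\beta+4\epsilon_0\le1$. Put
$$\tau=\frac{\zeta}{1-\beta}=1+O(\epsilon_0),\qquad s=\Big\lfloor\frac{B}{\tau^3\ell}\Big\rfloor,\qquad Q=\sqrt{2n\pi_1L}.$$
Then $s\to\infty$, $s=p^{b+o(1)}$ and $s\log p=o(n)$. For a pair $e=\{j,l\}\subset\{2,\dots,p\}$, let $\xi_{ie}=x_{ij}x_{il}$. All statements below hold with probability tending to one.

*Step 1: a matching of favorable pairs.* We find a set $\mathcal M$ of $s$ disjoint pairs with
$$\sum_i\eta_i\xi_{ie}\ge(1-\epsilon_0)\beta Q.\tag{9}$$
Split $\{2,\dots,p\}$ into two halves, and condition on gene 1 and the first half. By Bernstein's inequality,
$$n^{-1}\sum_i\eta_i^2x_{ij}x_{ij'}=\pi_1\beta\,\mathbb 1\{j=j'\}+o(1)$$
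uniformly over $j,j'$ in the first half.

For a gene $l$ in the second half, the sums in (9) over the pairs $\{j,l\}$ are then jointly centered Gaussian. They have variances $\{1+o(1)\}n\pi_1\beta$ and correlations $o(1)$. Each satisfies (9) with probability $p^{-c_0+o(1)}$. By considering their sum, any two do so with probability at most $p^{-2c_0+o(1)}$.

Reveal the genes of the second half one at a time, matching each to an unused partner satisfying (9) when one exists. Until $s$ pairs are found, at least $p/4$ partners are unused. Since $c_0>1$, Bonferroni's inequality gives a conditional success probability of at least $p^{1-c_0+o(1)}$ at each step. There are about $p/2$ steps, and $2-c_0>b$. Comparison with a binomial variable shows that $s$ pairs are found.

*Step 2: the labeling.* For $\mathcal U\subseteq\mathcal M$, put $Y_i^{\mathcal U}=s^{-1/2}\sum_{e\in\mathcal U}\xi_{ie}$, and let $Y_i=Y_i^{\mathcal M}$. Let $\psi(y)=\max\{-T,\min(y,T)\}$ with $T=3/\sqrt{\epsilon_0}$. Define
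$$w_{i1}=1-w_{i2}=\eta_i+\theta h_i\psi(Y_i),\qquad \theta=\frac{\zeta Q\sqrt s}{n\bar h}=O\big(\sqrt{sL/n}\big)=o(1).$$
Both $\eta_i$ and $1-\eta_i$ change by a relative amount of at most $\theta T$. Thus $w$ is a labeling with $n^{(k)}\sim n\pi_k$.

For a nonrandom matching, $h_i$ is independent of the $\xi_{ie}$, and the $Y_i^{\mathcal U}$ have uniformly bounded subexponential norms. Also $EY_i^2=1$ and $EY_i^4\le9$, so $c_T=E\{\psi(Y_i)Y_i\}\ge1-\epsilon_0$. By exchangeability, $E\{\psi(Y_i)Y_i^{\mathcal U}\}=c_T|\mathcal U|/s$.

There are at most $(2p^2)^s=e^{o(n)}$ choices of $(\mathcal M,\mathcal U)$. Bernstein's inequality therefore gives, uniformly over these choices,
$$\frac1n\sum_ih_i\psi(Y_i)^2\le\bar h+o(1),\qquad \frac1n\sum_ih_i\psi(Y_i)Y_i^{\mathcal U}=\bar hc_T\frac{|\mathcal U|}s+o(1).\tag{10}$$
In particular, (10) holds for the random matching of Step 1. A second-order expansion of the Bernoulli divergence now yields
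$$\mathrm{KL}(w)=\{1+o(1)\}\frac{\theta^2}2\sum_ih_i\psi(Y_i)^2\le\{1+o(1)\}\frac{\zeta^2sL}{1-\beta}=\{1+o(1)\}\tau^2s\ell\le B.$$

*Step 3: almost all matched pairs are significant.* Let $\mathcal U$ consist of the $e\in\mathcal M$ with
$$n^{-1}\sum_ih_i\psi(Y_i)\xi_{ie}<(1-2\epsilon_0)\bar h/\sqrt s.$$
Summing over $\mathcal U$ and comparing with (10) shows that $|\mathcal U|=o(s)$. For the other pairs, (9) gives
$$\sum_iw_{i1}\xi_{ie}\ge\{(1-\epsilon_0)\beta+(1-2\epsilon_0)\zeta\}Q\ge(1+\epsilon_0)Q.\tag{11}$$

It remains to center and scale. Uniformly in $j\ge2$, we have $\sum_i\eta_ix_{ij}=O(\sqrt{nL})$ and $\sum_i\eta_ix_{ij}^2\sim n\pi_1$. The second relation shows that the class-1 weighted variances of these genes are at most $1+o(1)$.

By Gaussian concentration and a union bound, every set of $2s$ data columns from genes $2,\dots,p$ has operator norm at most $3\sqrt n$. Moreover, $\sum_i(w_{i1}-\eta_i)^2=O(sL)$. The squared weighted means of the matched genes therefore sum to $O(sL/n)$. Since $L/n\to0$, all but $o(s)$ pairs have $|\bar x_j^{(1)}\bar x_l^{(1)}|=o(\sqrt{L/n})$.

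Together with (11), this shows that all but $o(s)$ pairs satisfy
$$\hat\rho_{jl}\ge\{1+\epsilon_0-o(1)\}\sqrt{2L/n^{(1)}}.$$
Their marginal tests reject. Call this set of pairs $\mathcal M'$.

*Step 4: most of them survive.* Let $H$ be the class-1 graph after the marginal tests. Suppose $t$ edges of $\mathcal M'$ are not isolated edges of $H$. Extend $\mathcal M'$ to a forest that spans each component of $H$. Each of the $t$ edges touches a forest edge outside $\mathcal M'$, and each such forest edge touches at most two of them. The forest thus has at least $|\mathcal M'|+t/2$ edges.

For every nonempty forest on the $p$ nodes, fix a root in each tree and an ordering in which parents precede children. Let $F_{1j}$ contain the tree parent of $j$, if there is one, and let $F_{2j}$ be empty. Every ordering is topological for the empty DAG, so these patterns form a catalogue. Their chain tests are marginal tests, so every forest contained in $H$ passes.

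By the proof of Corollary 1, applied to this catalogue, $H$ contains no forest with more than $(1+\epsilon_0)B/\ell$ edges. Hence $t=O(\epsilon_0)B/\ell$. Isolated edges of $H$ are never tested again, so
$$V\ge|\mathcal M'|-t\ge\{1-O(\epsilon_0)\}B/\ell.$$
Taking $\epsilon_0$ small proves the theorem. $\square$

### S5. Proof of Theorem 4

Constants depend only on $K$, $M$ and $q$. For class $k$, put $y=x-\mu^{(k)}$. Its *features* are the functions $y_j$ and $y_jy_l-\Sigma_{jl}^{(k)}$ for $j\le l$. There are at most $2p^2$ of them. Call a feature $\phi$ *distorted* if
$$\Big|\sum_iw_{ik}\phi(x_i)\Big|\ge c_1\kappa n^{(k)}.$$

Consider a test of a true edge $j-l$ given $S$, and suppose no feature indexed within $\{j,l\}\cup S$ is distorted. For $c_1\le1$, the weighted covariance on that set is within $2c_1\kappa$ of the true one in every entry. Partial correlations are uniformly Lipschitz near matrices of order at most $q+1$ satisfying (C1). For small $c_1$, it follows from (C2) that $|\hat\rho_{jl|S}|\ge\kappa/2$. The statistic in (2) is then at least $n\kappa^2/(8M)\ge L$, so the test rejects.

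Every missed edge therefore has a distorted feature indexed within the closed initial neighborhood of one endpoint. In each class, choose a maximal family of distorted features with disjoint index sets. Let $t$ be their total number.

Every distorted feature shares an index with a chosen feature of its class. Hence each missed edge has an endpoint equal or initially adjacent to one of at most $2t$ indices. There are at most $2tq(q+1)$ such edges. Each missed edge deprives one node of a parent, so it accounts for at most $q$ secondary edges. It thus suffices to bound $t$.

Fix a family of $t\ge1$ features with disjoint index sets within each class, and a sign for each feature. The signed sum in class $k$ has the form
$$\Phi_k(x)=y^TUy+v^Ty-\operatorname{tr}(U\Sigma^{(k)}),$$
with $U$ symmetric, $\|U\|_{\rm op}\le1$ and $\|U\|_F^2+\|v\|^2\le t$. The moment generating function of a Gaussian quadratic form and (C1) give
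$$\log E(e^{\theta\Phi_k(X)}\mid G=k)\le C_2\theta^2t\qquad\text{for }0\le\theta\le1/(4M).$$

There are at most $(4Kp^2)^t$ signed families of size $t$. Lemma 1 therefore applies to
$$A(g)=\theta\sum_i\Phi_{g_i}(x_i)-C_2\theta^2nt-t\log(8Kp^2).$$
For the chosen distorted family, with the signs of its distortions, we obtain
$$t\Big\{\frac{\theta c_1\kappa n}{M}-C_2\theta^2n-\log(8Kp^2)\Big\}\le\mathrm{KL}(w)+\log\frac1\delta .$$
Take $\theta$ to be a small fixed multiple of $\kappa$. If $C$ is large, the expression in braces is at least $c_3n\kappa^2$, which proves the theorem. $\square$

### S6. Proof of Theorem 5

Part (i) is Corollary 1 with $B=1$, since $\mathrm{KL}(\eta)=0$ and $n^{(k)}/n\to1/2$ in probability.

For (ii), the Bayes label is the sign of $v^TX$. Condition on these labels. Both groups have size at least $n/3$ with probability tending to one, and the samples within each group are independent and identically distributed.

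Within a group, $v^TX$ is distributed as $|N(\Delta,1)|$ up to sign, and the component of $X$ orthogonal to $v$ is an independent standard Gaussian. The covariance is therefore $I-hvv^T$, where
$$h=\{E|N(\Delta,1)|\}^2-\Delta^2\in(0,1).$$

A gene outside the support of $v$ is independent of the labels and of all other genes. Its squared sample correlation with another gene has the $\mathrm{Beta}\{1/2,(n^{(k)}-2)/2\}$ law, whose tail at $x$ is at most $(1-x)^{(n^{(k)}-2)/2}$. Its marginal test thus rejects with probability at most $p^{-a+o(1)}$. Since $a>2$, all edges at such genes are deleted with probability tending to one.

The coordinates are uniformly subgaussian. By Bernstein's inequality, with probability tending to one,
$$\|\hat\Sigma^{(k)}-I+hvv^T\|_{\max}\le C_\Delta\sqrt{\log p/n}\le C_\Delta c/m.$$
Choose $c$ so that $C_\Delta c\le\min(h,1-h)/2$. For every subset $A$ of the support, all entries of $H=I-\hat\Sigma^{(k)}_{AA}$ then lie in $[h/(2m),(1+h)/(2m)]$. In particular, $H$ is entrywise positive with row sums at most $(1+h)/2<1$.

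Hence $(\hat\Sigma_{AA}^{(k)})^{-1}=\sum_{t\ge0}H^t$ has off-diagonal entries at least $h/(2m)$ and diagonal entries at most $2/(1-h)$. Every partial correlation within the support is at least $h(1-h)/(4m)$ in absolute value. The statistic in (2) is then at least $h^2(1-h)^2L/(96c^2)$, which exceeds $L$ for small $c$. No edge within the support is deleted. $\square$
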